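# Which Symmetries Make Fairness Cheap? Reward-Opportunity Bandits under Every Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Reward-Opportunity bandit of Ron, Ben-Porat and Shalit, each subpopulation is owed a quota of opportunities that depends on the unknown expected rewards of all subpopulations. The decision-maker may pay a transfer instead of meeting a quota. We determine the minimax regret of this model up to constants that depend only on the transfer cost. The answer is a function of the number of arms $K$, the horizon $T$, the Lipschitz constant, the smallest quota, and an arbitrary group of relabelings that the policy must respect. The group enters only through its 3-cycles, so the only symmetry that helps is interchangeability of individual subpopulations. At the scaling of the softmax policy, every group without 3-cycles gives regret $\Theta(K^{1/3}T^{2/3})$, whereas full anonymity gives $\Theta(\sqrt{KT}+\min\{K^{1/3}T^{2/3},T^{3/4}\})$. The optimal algorithm evaluates the fairness function once.

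## 1 Introduction

Platforms divide jobs, loans and attention among many subpopulations. Consider an employer who advertises a position to thousands of audiences, indexed by region and occupation. The employer promises each audience a share of the impressions that depends on how it compares with the others. When an audience is too expensive to reach, the employer funds a program on its behalf instead.

Ron, Ben-Porat and Shalit [12] formalized this form of Corporate Social Responsibility as the Reward-Opportunity (R-O) bandit. Their model contains an unusual difficulty. An audience that receives money instead of impressions produces no data, yet its expected reward still affects what every other audience is owed. Their algorithms estimate the arms one by one. For $L$-Lipschitz policies, they obtain regret $O(K(LT)^{2/3}\log^{1/3}T)$ and a lower bound of $\Omega(T^{2/3})$.

A fairness policy, however, also treats its subjects equally in some sense. It may ignore the names of the audiences altogether, or only the names of the regions and occupations. Each such principle says that the policy respects a group of relabelings. We ask which of these principles remove the need to study every subpopulation separately.

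### 1.1 Our Contribution

Our technical contribution is a formula for the minimax regret under every permutation group (Theorem 1). The table gives examples when the transfer cost is below one, and both the Lipschitz constant and the smallest quota have order $1/K$.

| Relabelings respected by the policy | Minimax regret |
|---|---|
| None | $K^{1/3}T^{2/3}$ |
| Rows and columns of a table with at least two of each | $K^{1/3}T^{2/3}$ |
| All relabelings that preserve a division into pairs | $K^{1/3}T^{2/3}$ |
| All relabelings that preserve a division into $r$ equal regions | $\sqrt{KT}+\min\{K^{1/3}T^{2/3},\,r^{1/4}T^{3/4}\}$ |
| All relabelings | $\sqrt{KT}+\min\{K^{1/3}T^{2/3},\,T^{3/4}\}$ |

In the last row, the regret stays at $T^{3/4}$ throughout $T^{1/4}\le K\le T^{1/2}$. For larger $K$, it is the regret of an ordinary bandit.

Conceptually, the formula separates three costs: finding good arms, learning each arm's effect on its own quota, and learning about arms that receive transfers. The third cost is due to the option to pay. It vanishes when paying is never worthwhile, and it is the only one that symmetry can reduce.

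### 1.2 Related Work

The closest work is [12]. Patil et al. [9] study known quotas as hard constraints, and Fang et al. [6] obtain $O(\sqrt{KT\log T})$ regret for known quotas with penalties. Wang et al. [15] obtain square-root regret for exposure proportional to merit, when merit is bounded below. Their target policy observes every arm, so the third cost does not arise.

Learning a distribution of arm means, or its functionals, is studied in [14, 16]. Our survey step uses the multilevel estimator of Giles et al. [7], a device applied to distributions of means in [11]. Lemma 1 is a finite-population version, and we claim no novelty for it. Our index rule adapts the idea of MOSS [1].

Symmetry groups express equity in voting [2], and their effect on quantum query complexity is studied in [3]. Our lower bound adapts the bounded-independence argument of property testing [4] to noisy samples, and combines it with results on permutation groups [8, 10, 13]. We know of no earlier classification of bandit regret over all symmetry groups.

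## 2 Model

There are $K$ Bernoulli arms with unknown means $\mu\in[0,1]^K$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. The decision-maker knows the horizon $T\ge K$, the transfer cost $\lambda>0$, and a fairness function $f:[0,1]^K\to[0,1]^K$ satisfying
$$\sum_i f_i(\mu)\le1,\qquad \|f(\mu)-f(\mu')\|_1\le L\|\mu-\mu'\|_1 .$$
She observes only the rewards of the arms she pulls. An allocation $N=(N_1,\dots,N_K)$ of the $T$ pulls has utility
$$u(N)=\sum_i\mu_iN_i-\lambda\sum_i\bigl(Tf_i(\mu)-N_i\bigr)_+ .$$
The regret is $\mathcal R=u(N^*)-\mathbb E\,u(N)$, where $N^*$ is an optimal integer allocation. Moving one pull changes $u$ by at most $1+\lambda$, so $\mathcal R\le(1+\lambda)T$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\lambda$. Complete proofs are in Appendix A.

### 2.1 Optimal Allocation

As shown in [12], it is optimal to meet the quotas of arms with $\Delta_i\le\lambda$, pay for the others, and give the remaining pulls to a best arm. Relative to this fractional allocation, $N$ loses $\sum_i\ell_i$, where
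$$\ell_i=\Delta_iN_i+\lambda(Tf_i(\mu)-N_i)_+-\min\{\Delta_i,\lambda\}\,Tf_i(\mu).$$
These terms are nonnegative. More precisely,
$$\ell_i\ge\begin{cases}(\Delta_i-\lambda)N_i&\text{if }\Delta_i\ge\lambda,\\ \min\{\Delta_i,\lambda-\Delta_i\}\,|N_i-Tf_i(\mu)|&\text{if }\Delta_i\le\lambda.\end{cases}\tag{1}$$
Rounding the fractional allocation gives $\mathcal R\ge\mathbb E\sum_i\ell_i-(1+\lambda)K$.

### 2.2 About the Symmetry of the Policy

Let $G\le S_K$ act by permuting coordinates. Let $\mathcal F(G,L,\varphi)$ consist of the $L$-Lipschitz fairness functions with $f_i\ge\varphi$ for all $i$ and $f(\pi\mu)=\pi f(\mu)$ for all $\pi\in G$. The trivial group with $\varphi=0$ gives the model of [12]. Define
$$\mathcal R^*=\sup_{f\in\mathcal F(G,L,\varphi)}\ \inf_{\rm ALG}\ \sup_\mu\ \mathcal R .$$

Let $A$ be the subgroup generated by the 3-cycles in $G$. We call its orbits *classes*. A group generated by 3-cycles is the product of the alternating groups on its orbits, so $A=\prod_C\operatorname{Alt}(C)$. Every class has size one or at least three, and $G$ permutes the classes. Put
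$$V(p)=\min\{(LT)^{2/3},\,L\sqrt{T/p}\},\qquad W(k)=\min\{k(LT)^{2/3},\,(kLT)^{3/4}\},\qquad \Psi=\sum_{\text{classes }C}W(|C|),$$
with $V(0)=(LT)^{2/3}$.

**Theorem 1.** *Let $K\ge3$, $T\ge K\log_2^4K$, $L>0$ and $0\le\varphi\le1/(2K)$. For every group $G\le S_K$,*
$$\mathcal R^*\asymp\min\Bigl\{T,\ \sqrt{KT}+KV(\varphi)+\mathbf 1\{\lambda<1\}\,\Psi\Bigr\}.$$

The theorem follows from Theorems 2 and 3 below. If $G$ has no 3-cycle and $\lambda<1$, it gives $\mathcal R^*\asymp\min\{T,\sqrt{KT}+K(LT)^{2/3}\}$. In particular, this settles the dependence on $K$ and $L$ in the original model.

Softmax with a fixed parameter $c>0$ is $(2ce^c/K)$-Lipschitz and has quotas at least $e^{-c}/K$. This explains the scaling in the table.

## 3 No-Regret Algorithm

Within a class, the algorithm only needs the unordered list of means. Once this list is approximately known, each arm's quota is approximately a known function of its own mean. The algorithm learns that mean while serving the quota.

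We assume $LT\ge1$, since raising $L$ to $1/T$ changes our bounds by $O(K)$. Write $q=(LT)^{1/3}$ and $m=T/K$. Call a class *large* if $|C|>\max\{q,3\}$, and *small* otherwise.

**Algorithm 1: Survey-Then-Serve**

1. For each small class $C$, pull every arm $\lceil q^2\rceil$ times and let $y_C$ be the empirical means. For each large class, obtain $y_C$ from Lemma 1 with $p=(|C|LT)^{1/4}$.
2. Evaluate $f(y)$. For $i$ in a small class, let $g_i$ be the constant function $f_i(y)$. For $i$ in a large class $C$, let $g_i$ linearly interpolate the points $(y_j,f_j(y))_{j\in C}$, and be constant beyond the extreme points.
3. Discard the samples. Let $\hat\mu_{i,n}$ be the average of the next $n$ rewards of arm $i$, and define the stopping time
$$\tau_i=\min\{n\in\mathbb N:\ n\ge q^2,\ n\ge Tg_i(\hat\mu_{i,n})\}.$$
4. In each remaining round, pull an arm maximizing $U_i(n_i)+\lambda\mathbf 1\{n_i<\tau_i\}$. Here $n_i$ counts its pulls in this step, $U_i(0)=1$, and $U_i(n)=\hat\mu_{i,n}+m^{1/4}n^{-3/4}$ for $n\ge1$.

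**Theorem 2.** *For every $T\ge K$, every $f\in\mathcal F(G,L,0)$ and every $\mu$, Algorithm 1 satisfies*
$$\mathcal R\lesssim\sqrt{KT}+\sum_iV(f_i(\mu))+\Psi .$$
*If $\lambda\ge1$ and all quotas are at least $\varphi$, a variant satisfies $\mathcal R\lesssim\sqrt{KT}+KV(\varphi)$.*

*Proof sketch.* Step 1 uses $O(\Psi)$ pulls and locates $\mu$, up to a permutation in $A$, with expected error $O(\Psi/(LT))$. Symmetry makes each $g_i$ $L$-Lipschitz and makes $g_i(\mu_i)$ close to $f_i(\mu)$. The stopping times estimate the quotas, and the index rule loses $O(\sqrt{KT})$ against these estimated quotas. □

## 4 Lower Bound

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\mathcal R^*\gtrsim\min\{T,\ \sqrt{KT}+KV(\varphi)+\mathbf 1\{\lambda<1\}\Psi\}.$$

The main task is to construct a hard policy that respects a given group. A *block family* is a collection of disjoint sets of arms, each of size at least two, that $G$ permutes. For a block $B$, let $H_B$ be the group induced on $B$ by its setwise stabilizer.

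**Proposition 1.** *Under the assumptions of Theorem 1, let $\lambda<1$ and let $\mathcal B$ be a block family.*

*(a) We have $\mathcal R^*\gtrsim\min\{T,\sum_{B\in\mathcal B}W(|B|)\}$.*

*(b) If $|H_B|\le2^{10|B|}$ for every $B\in\mathcal B$, then $\mathcal R^*\gtrsim\min\{T,\sum_{B\in\mathcal B}|B|(LT)^{2/3}\}$.*

*Proof sketch.* All arms in a block receive the same quota. This quota records whether the means of the block's expensive arms form a word of a certain code, up to symmetry. A random word is far from every symmetric copy of the code, but detecting this takes many expensive pulls. □

Part (a) accounts for the classes of size at least three. The next proposition accounts for the remaining arms.

**Proposition 2.** *Let $X$ be the set of arms in singleton classes, let $r$ be the number of other classes, and let $s=\max\{8,\log_2K\}$. There are block families $\mathcal B_1,\mathcal B_2$ such that $|B|\le s$ for $B\in\mathcal B_1$, $|H_B|\le2^{10|B|}$ for $B\in\mathcal B_2$, and*
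$$|X|\le4(\xi+r+1),\qquad\text{where }\xi=\sum_{B\in\mathcal B_1\cup\mathcal B_2}|B|.$$

*Proof sketch.* On an orbit with no suitable blocks, $G$ induces a product of large alternating groups. If the orbit lies in $X$, these groups cannot act without also moving other arms. Counting powers of three in the group order bounds the total size of such orbits. □

## 5 Discussion

Principles of equal treatment that look similar can have very different learning costs. Ignoring the names of regions and occupations does not improve the worst-case rate, while ignoring the names of individual audiences can improve it polynomially.

Theorem 1 concerns the hardest policy with the given parameters, and particular policies can be easier. As in [12], the hard policies depend on $T$. The constants in the lower bound are very small, and we have not determined their dependence on $\lambda$. The transition as $\lambda\uparrow1$ is a natural next question.

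## Broader Impact

Replacing opportunities with payments removes information needed to treat other groups correctly. Our results quantify this cost for those who select a policy. They do not say which symmetry is ethically appropriate: correcting a historical disadvantage may require distinguishing between groups.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] L. Bartholdi, W. Hann-Caruthers, M. Josyula, O. Tamuz, and L. Yariv. Equitable voting rules. *Econometrica*, 2021.

[3] S. Ben-David, A. Childs, A. Gilyén, W. Kretschmer, S. Podder, and D. Wang. Symmetries, graph properties, and quantum speedups. *FOCS*, 2020.

[4] E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to test. *SIAM J. Comput.*, 2005.

[5] J. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[6] G. Fang, P. Li, and G. Samorodnitsky. On penalization in stochastic multi-armed bandits. arXiv:2211.08311.

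[7] M. Giles, T. Nagapetyan, and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.*, 2015.

[8] J. Kempe, L. Pyber, and A. Shalev. Permutation groups, minimal degrees and quantum computing. *Groups Geom. Dyn.*, 2007.

[9] V. Patil, G. Ghalme, V. Nair, and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. arXiv:1907.10516.

[10] C. Praeger and J. Saxl. On the orders of primitive permutation groups. *Bull. London Math. Soc.*, 1980.

[11] *Replication counts for estimating a distribution of means.* arXiv:2612.50815.

[12] T. Ron, O. Ben-Porat, and U. Shalit. Corporate social responsibility via multi-armed bandits. *FAccT*, 2021.

[13] L. Scott. Representations in characteristic $p$. *Proc. Sympos. Pure Math.* 37, 1980.

[14] R. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

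[15] L. Wang, Y. Bai, W. Sun, and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.

[16] Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

## A Omitted Proofs

Throughout, each arm has an independent infinite sequence of rewards, which its pulls reveal in order.

### A.1 Regret of Survey-Then-Serve

**Lemma 1.** *Given $k\ge4$ arms with means $\mu$ and a number $1\le p\le k$, one can use $O(p^3)$ pulls to produce $y\in[0,1]^k$ with four zero entries and*
$$\mathbb E\min_{\pi\in S_k}\|\pi y-\mu\|_1=O(k/p).$$

*Proof.* Let $F$ be the empirical distribution function of the means. Let $F_l$ be the distribution function of the average $\bar X_l$ of $4^l$ rewards from a uniformly chosen arm. With norms taken on $[0,1]$, we have $\|F_l-F\|_1\le2^{-l-1}$.

Put $J=\lceil\log_2p\rceil$. For each $l=0,\dots,J$, repeat the following $n_l=\lceil4^J2^{-l}2^{(J-l)/2}\rceil$ times. Choose a uniform arm, pull it $4^l$ times, and record the function
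$$Z(x)=\mathbf 1\{\bar X_l\le x\}-\mathbf 1\{\bar X_{l-1}\le x\}.$$
Here $\bar X_{l-1}$ uses the first quarter of these rewards, and the second term is omitted for $l=0$. The number of pulls is $\sum_ln_l4^l=O(8^J)$.

Let $\hat F$ be the sum over $l$ of the average record at level $l$. Then $\mathbb E\hat F=F_J$. For $l\ge1$ we have $\mathbb E\|Z\|_2^2=\mathbb E|\bar X_l-\bar X_{l-1}|\le2^{1-l}$, and the same bound holds for $l=0$. By independence,
$$\mathbb E\|\hat F-F_J\|_2^2\le\sum_l2^{1-l}/n_l=O(4^{-J}).$$
Thus $\mathbb E\|\hat F-F\|_1=O(1/p)$.

Let $y_j$ be the length of $\{x\in[0,1]:\hat F(x)<(j-\frac12)/k\}$. The same formula with $F$ gives the sorted mean $\mu_{(j)}$. Since $F(x)$ is a multiple of $1/k$, at most $2k|\hat F(x)-F(x)|$ of these thresholds separate $F(x)$ from $\hat F(x)$. Hence $\sum_j|y_j-\mu_{(j)}|\le2k\|\hat F-F\|_1$. Finally, setting four entries to zero adds at most $4\le4k/p$. □

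For a fixed arm, put $M_n=\sup_{n'\ge n}|\hat\mu_{i,n'}-\mu_i|$. Sample means form a reverse martingale, so Doob's inequality gives
$$\mathbb EM_n^2=O(1/n),\qquad\mathbb EM_n^4=O(1/n^2).\tag{2}$$

**Lemma 2.** *Let $g_i:[0,1]\to[0,1]$ be a fixed $L$-Lipschitz function, and let $\psi(t)=LT/\sqrt{\max\{q^2,t\}}$. Then*
$$\mathbb E|\tau_i-Tg_i(\mu_i)|=O\bigl(1+\psi(Tg_i(\mu_i))\bigr).$$

*Proof.* Put $x=\max\{q^2,Tg_i(\mu_i)\}$ and $M=M_{\lceil x/2\rceil}$. By (2), $\mathbb E[LTM]=O(\psi(x))$. Every integer $n\ge x+LTM$ satisfies the stopping condition, so $\tau_i\le x+LTM+1$.

If $x=q^2$, then $\tau_i\ge x$ and $0\le x-Tg_i(\mu_i)\le q^2=\psi(x)$, which suffices.

Otherwise, $\tau_i\ge x-LT|\hat\mu_{i,\tau_i}-\mu_i|$. When $\tau_i\ge x/2$, this gives $\tau_i\ge x-LTM$. The event $\tau_i<x/2$ forces $LTM_{\lceil q^2\rceil}>x/2$, so it has probability $O(q^4/x^2)$. It contributes $O(q^4/x)\le O(q^3/\sqrt x)=O(\psi(x))$. □

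**Lemma 3.** *Let each $\tau_i$ be a bounded stopping time of the rewards of arm $i$, and put $\tilde u(N)=\sum_i\mu_iN_i-\lambda\sum_i(\tau_i-N_i)_+$. Let $N$ result from running Step 4 for $T'\le T$ rounds. For every fixed integer allocation $N'$ of $T'$ pulls, $\mathbb E[\tilde u(N')-\tilde u(N)]=O(\sqrt{KT})$.*

*Proof.* Pull number $n+1$ of arm $i$ adds $v_i(n)=\mu_i+\lambda\mathbf 1\{n<\tau_i\}$ to $\tilde u$, and $v_i$ is nonincreasing. Let $\theta$ be the smallest index value ever selected, and let $D_i=\sup_n(\mu_i-U_i(n))_+$.

For $n<N_i$, we have $v_i(n)\ge\theta-(U_i(n)-\mu_i)_+$. When $\theta$ was selected, every index was at most $\theta$. Therefore $v_i(n)\le\theta+D_i$ for $n\ge N_i$. Since $N$ and $N'$ have the same total,
$$\tilde u(N')-\tilde u(N)\le\sum_iN_i'D_i+\sum_i\sum_{n<N_i}(U_i(n)-\mu_i)_+ .\tag{3}$$

Split the range $1\le n<m$ into dyadic intervals. By (2) and the inequality $(z-b)_+\le z^4/b^3$ for $b>0$,
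$$\mathbb ED_i\le\mathbb EM_{\lceil m\rceil}+\sum_{2^j<m}\mathbb E\bigl(M_{2^j}-m^{1/4}2^{-3(j+1)/4}\bigr)_+\lesssim m^{-1/2}+\sum_{2^j<m}2^{j/4}m^{-3/4}\lesssim m^{-1/2}.$$
So the first sum in (3) has expectation $O(T/\sqrt m)$.

In the second sum, the terms with $n=0$ contribute at most $K$. The bonuses contribute at most $\sum_i4m^{1/4}N_i^{1/4}\le4K\sqrt m$. The deviations $|\hat\mu_{i,n}-\mu_i|$ with $n\le m$ have expected total $O(K\sqrt m)$. For $n>m$, bound each deviation by $m^{-1/2}+m^{3/2}|\hat\mu_{i,n}-\mu_i|^4$. These bounds have expected total $O(T/\sqrt m+K\sqrt m)$. Finally, $T/\sqrt m=K\sqrt m=\sqrt{KT}$. □

**Proof of Theorem 2.** Let $i\ne j$ lie in a large class. Choose two zero entries $k,l\notin\{i,j\}$ of $y$ in that class. The permutation $\pi=(i\,j)(k\,l)$ belongs to $A$, so
$$2|f_i(y)-f_j(y)|\le\|f(\pi y)-f(y)\|_1\le2L|y_i-y_j|.$$
Thus every $g_i$ is well defined and $L$-Lipschitz.

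In each large class, take the permutation that best aligns $y$ with $\mu$. We can make it even by also exchanging two zero entries. This gives $z=\pi y$ with $\pi\in A$ fixing all arms in small classes. By symmetry, $f_i(z)=g_i(z_i)$ for every $i$. Hence
$$\sum_i|g_i(\mu_i)-f_i(\mu)|\le2L\|z-\mu\|_1.\tag{4}$$

A small class $C$ contributes $O(|C|q^2)=O(W(|C|))$ both to the length of Step 1 and to $LT\,\mathbb E\|z-\mu\|_1$. For a large class, $1\le p\le|C|$, and Lemma 1 bounds both contributions by $O((|C|LT)^{3/4})=O(W(|C|))$. So both totals are $O(\Psi)$. If Step 1 exceeds the horizon, the theorem is trivial.

Otherwise, let $N$ be the allocation obtained by running Step 4 for a full $T$ rounds. The actual allocation differs from $N$ by moving $O(\Psi)$ pulls. Moreover,
$$u(N^*)-u(N)\le\tilde u(N^*)-\tilde u(N)+2\lambda\sum_i|\tau_i-Tf_i(\mu)|.$$
Condition on Step 1 and apply Lemmas 2 and 3. The function $\psi$ is $\frac12$-Lipschitz and $\psi(Tf_i(\mu))=V(f_i(\mu))$. Together with (4), this proves the first claim.

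For $\lambda\ge1$, put $n=\lfloor\max\{q^2,\varphi T\}\rfloor$. If $Kn>T$, then $KV(\varphi)=Kq^2>T$ and the claim is trivial. Otherwise, pull every arm $n$ times and let $y$ be the empirical means. Then $T\,\mathbb E\|f(y)-f(\mu)\|_1=O(KV(\varphi))$.

The fractional optimum gives every arm at least $\varphi T$ pulls. Requiring $n$ pulls of each therefore lowers the optimal utility by $O(K+K(n-\varphi T)_+)=O(K+KV(\varphi))$. Run Step 4 in the remaining rounds with the fixed values $\tau_i=\lceil(Tf_i(y)-n)_+\rceil$, and apply Lemma 3 as above. □

### A.2 The First Two Terms of the Lower Bound

**The term $\sqrt{KT}$.** Take $f_i\equiv\varphi$. When all means equal $1/2$, some arm $j$ has $\mathbb EN_j\le T/K$. Raise its mean by $\varepsilon=\frac1{16}\sqrt{K/T}$. The KL divergence between the laws of the two histories is at most $6\varepsilon^2T/K$. By Pinsker's inequality, $\mathbb EN_j\le T/K+T/9$ in the new instance.

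Moving to arm $j$ all pulls of other arms in excess of $\lceil\varphi T\rceil$ does not increase the penalty. Our assumptions imply $T\ge6K$, so $\lceil\varphi T\rceil\le2T/(3K)$. Thus
$$\mathcal R\ge\varepsilon\bigl(T-\mathbb EN_j-(K-1)\lceil\varphi T\rceil\bigr)\ge\varepsilon T/9=\sqrt{KT}/144.\tag{5}$$

**A reduction.** Each remaining bound has the form $\mathcal R^*\gtrsim\min\{T,Z\}$, where $Z\le K(LT)^{2/3}$ is continuous and nondecreasing in $L$. Decreasing $L$ shrinks $\mathcal F$, so we may assume $Z\le T$. By (5), we may then assume $LT\ge1$ and ignore additive terms of order $K$. It therefore suffices to give a policy and a prior on $\mu$ for which every algorithm has $\mathbb E\sum_i\ell_i\gtrsim Z$.

**The term $Z=KV(\varphi)$.** Put $\eta=\min\{\lambda,1\}/4$, $x_0=1-2\eta$, $n=\max\{q^2,\varphi T\}$ and $h=\eta/\sqrt n$. Define
$$f_i(\mu)=\varphi+L\min\{h,(\mu_i-x_0)_+\}.$$
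This function respects $S_K$ and is $L$-Lipschitz. Its sum is at most one, because $LTh=\eta V(\varphi)$ and $Z\le T$.

Give arm 1 mean one. Independently give each other arm mean $x_0$ or $x_0+h$, with equal probabilities. Its two possible quotas, measured in pulls, differ by $\eta V(\varphi)$ and are at most $2n$.

Condition on the algorithm's randomness and on all other arms. Whether $N_i$ exceeds the midpoint of the two quotas is determined by the first $\lfloor2n\rfloor$ rewards of arm $i$. Their laws have KL divergence at most $2nh^2/(x_0(1-x_0))\le2\eta\le1/2$. By Pinsker's inequality, $N_i$ is on the wrong side with probability at least $1/4$. By (1), $\mathbb E\ell_i\ge\eta^2V(\varphi)/8$. Summing over $i\ne1$ proves the bound.

### A.3 Proof of Proposition 1

Fix $Q=2^{72}$ and $\Omega=\{0,\dots,Q-1\}$.

**Lemma 4.** *For every $d\ge1$ there is a distribution $\nu$ on $\Omega^d$, supported on at most $4^d$ points, with the following property. Consider $d$ coins, where the bias of coin $j$ depends only on $\sigma_j$. Suppose any two possible laws of the same coin have KL divergence at most $\kappa$. For every adaptive test that uses at most $d/((4000Q)^2\kappa)$ flips to distinguish $\sigma\sim\nu$ from uniform $\sigma$, the two error probabilities sum to at least $1/2$.*

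*Proof.* Let $k=\lfloor d/72\rfloor$. Requiring every $k$ coordinates to be uniformly distributed imposes $\binom dkQ^k\le4^d$ linear equations. The uniform distribution is a nonnegative solution. Hence there is a nonnegative solution $\nu$ with at most $4^d$ nonzero entries.

It suffices to consider a deterministic test with at most $n$ flips. Let $P_0$ and $P_1$ be the laws of its transcript $\omega$ under the uniform prior and under $\nu$. Under the uniform prior, the posterior is a product distribution. Write its density relative to the prior as $\prod_j\rho_j(\sigma_j)$, where each $\rho_j$ has uniform average one. Then
$$P_1(\omega)=P_0(\omega)\,\mathbb E_{\sigma\sim\nu}\prod_j\rho_j(\sigma_j).$$

The KL divergences of the $d$ marginal posteriors from uniform have expected sum $I(\sigma;\omega)\le n\kappa$. Put $\beta=\sum_j\|\rho_j-1\|_\infty$. The Pinsker and Cauchy–Schwarz inequalities give
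$$\mathbb E_{P_0}\beta\le Q\sqrt{dn\kappa}\le d/4000.$$
With $P_0$-probability at least $3/4$, therefore, $\beta\le d/1000\le(k+1)/(4e)$.

On this event, expand $\prod_j(1+(\rho_j-1))$. Terms of degrees $1,\dots,k$ have zero $\nu$-expectation. The terms of higher degree have total absolute value at most
$$\sum_{l>k}\frac{\beta^l}{l!}\le\sum_{l>k}\Bigl(\frac{e\beta}l\Bigr)^l\le\sum_{l\ge1}4^{-l}=\frac13 .$$
So $P_1(\omega)\ge\frac23P_0(\omega)$ on this event. The two errors sum to at least $\sum_\omega\min\{P_0(\omega),P_1(\omega)\}\ge1/2$. □

**Proof of Proposition 1.** Apply the reduction in A.2, with $Z$ the sum in the relevant part. Put $a=(1-\lambda)/4$ and $x_0=1-\lambda/2$.

*Parameters of a block.* For a block $B$ of size $b$, let
$$d=\begin{cases}\min\{\lfloor b/2\rfloor,\lfloor(bLT)^{1/4}\rfloor\}&\text{in (a)},\\ \lfloor b/2\rfloor&\text{in (b)},\end{cases}\qquad h=\frac aQ\Bigl(\frac d{bLT}\Bigr)^{1/3},\qquad E_B=d^{1/3}(bLT)^{2/3}.$$
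In both cases, $E_B$ is between half and all of the block's contribution to $Z$.

Choose $d$ disjoint sets of $t=\lfloor\lfloor b/2\rfloor/d\rfloor$ arms in $B$, and call these arms *signals*. We have $td\ge b/6$. In (b), $t=1$ and $d\ge b/3$. Call the remaining arms of $B$ *recipients*.

For $\sigma\in\Omega^d$, define $x(\sigma)\in[0,1]^B$ as follows. Recipients have mean $x_0$. Signals in the $j$th set have mean
$$a+((j-1)Q+\sigma_j)h\quad\text{in (a)},\qquad a+\sigma_jh\quad\text{in (b)}.$$
All signal means lie in $[a,2a]$. This uses $d^4\le bLT$ in (a) and $d\le bLT$ in (b).

Take $\nu$ from Lemma 4, and let
$$\Gamma_B=\{\pi x(\sigma):\pi\in H_B,\ \sigma\in\operatorname{supp}\nu\},\qquad D_B=hb/12 .$$

*Separation.* We claim that, for uniform $\sigma$,
$$\Pr\bigl(\operatorname{dist}_1(x(\sigma),\Gamma_B)\ge D_B\bigr)\ge7/8.\tag{6}$$

In (a), the probability that $\sigma$ agrees with some $\sigma'\in\operatorname{supp}\nu$ in at least $d/2$ coordinates is at most $4^d2^dQ^{-d/2}\le1/8$. If $\sigma_j\ne\sigma_j'$, the $t$ corresponding entries of $x(\sigma)$ are at least $h$ away from every entry of $x(\sigma')$. Outside the exceptional event, every permuted copy of $x(\sigma')$ is therefore at distance at least $thd/2\ge D_B$.

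In (b), $|\Gamma_B|\le4^d2^{30d}$. Fix $z\in\Gamma_B$. Independently, each signal coordinate is at distance less than $h/2$ from the corresponding coordinate of $z$ with probability at most $1/Q$. The probability that at least $d/2$ coordinates do so, for some $z$, is at most $2^{33d}Q^{-d/2}\le1/8$. Otherwise, all distances are at least $hd/4\ge D_B$. This proves (6).

*The policy.* Make this construction for one block in each $G$-orbit of blocks, and transport it to the others by elements of $G$. Since $\Gamma_B$ is $H_B$-invariant, $\Gamma_{\pi B}=\pi\Gamma_B$ for all $\pi\in G$. Write $\bar\mu_i=\min\{\mu_i,x_0\}$ and set
$$f_i(\mu)=\varphi+\frac L{|B|}\bigl(D_B-\operatorname{dist}_1(\bar\mu_B,\Gamma_B)\bigr)_+\qquad(i\in B).$$
Outside the blocks, set $f_i=\varphi$. This function respects $G$ and is $L$-Lipschitz. Since $LD_B\le E_B/(12T)$ and $\sum_BE_B\le T$, its sum is at most one.

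*The prior.* Independently in each block, toss a fair coin to decide whether $\sigma$ is uniform or drawn from $\nu$, and use the means $x(\sigma)$. Arms outside the blocks have mean $x_0$.

Then raise one fixed arm from $x_0$ to one, which leaves $f$ unchanged. If possible, use an arm outside the blocks or a recipient in a block of size at least three. Otherwise, there are at least two blocks, all of size two. In that case, use any recipient and ignore its block, losing at most half of $\sum_BE_B$. Every retained block has at least $b/4$ recipients of mean $x_0$.

*The loss of a block.* By (1), each signal pull costs at least $2a$, and each recipient of mean $x_0$ has $\ell_i\ge\frac\lambda2|N_i-Tf_i(\mu)|$. The quota of such a recipient is $\varphi+Lh/12$ when $\sigma\sim\nu$, and is $\varphi$ on the event in (6). The two corresponding totals of required recipient pulls differ by some $\gamma\ge bLTh/48\gtrsim E_B$.

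Apply Lemma 4 with $\kappa=2(Qh)^2/a$. Let $n$ be the largest number of flips it permits. Then $n+1\gtrsim d/\kappa\gtrsim E_B$.

Turn the bandit algorithm into a test by simulating all arms other than this block's signals. If it requests more than $n$ signal pulls, answer "uniform". Otherwise, answer by comparing its total number of recipient pulls with the midpoint of the two required totals.

By Lemma 4 and (6), with prior probability at least $\frac12(\frac12-\frac18)$ this test errs while the quotas have the value associated with the true hypothesis. On that event,
$$\sum_{i\in B}\ell_i\ge\min\{2a(n+1),\lambda\gamma/4\}\gtrsim E_B.$$
Summing the expectations over the blocks completes the proof. □

### A.4 Proof of Proposition 2

We use three published results.

- **Kempe–Pyber–Shalev [8, Theorem A].** If every nonidentity element of $H\le S_n$ moves at least $\log_2n$ points, then $|H|\le2^{10n}$.
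- **Praeger–Saxl [10].** A primitive subgroup of $S_n$ that does not contain $\operatorname{Alt}(n)$ has order at most $4^n$.
- **Scott's lemma [13].** Suppose a subgroup of a direct product of finite nonabelian simple groups projects onto every factor. Then it is a direct product of full diagonal subgroups, one for each part of a partition of the factors.

We also use standard facts about $\operatorname{Alt}(n)$ for $n\ge7$ [5]. It is simple, its centralizer in $S_n$ is trivial, and all its automorphisms come from $S_n$. Its proper subgroups of least index are exactly the point stabilizers.

Write $P^O$ for the group induced by $P$ on an invariant set $O$, and $P'$ for the commutator subgroup of $P$.

**Step 1: choosing the blocks.** Group the $G$-orbits in $X$ by isomorphism as $G$-sets. If a type occurs at least twice, fix isomorphisms from one of its orbits to the others, and form blocks of corresponding points. These blocks have trivial $H_B$, and we put them in $\mathcal B_2$.

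The remaining orbits are pairwise nonisomorphic. At most one is a fixed point, which we set aside. If another remaining orbit has an invariant partition into blocks that qualify for $\mathcal B_1$ or $\mathcal B_2$, add one such partition to that family. The whole orbit is allowed as a block.

Let $Y$ be the union of the orbits still left. Then $|X|\le|Y|+\xi+1$, so it suffices to prove $|Y|\le3(\xi+r+1)$.

**Step 2: the action on an orbit $O\subseteq Y$.** Choose an invariant partition of $O$ into blocks of the least possible size $m\ge2$. Each $H_B$ is then primitive. By Step 1, $m>s$ and $|H_B|>2^{10m}$. By [10], $H_B\supseteq\operatorname{Alt}(B)$. We claim that
$$G^O\supseteq S_O:=\prod_{B\subseteq O}\operatorname{Alt}(B),\tag{7}$$
where the product is over the blocks of this partition.

Step 1 also gives $|G^O|>2^{10|O|}$. By [8], some nonidentity $g\in G^O$ moves fewer than $s$ points. Since $m>s$, this element lies in the kernel $M$ of the action of $G^O$ on the blocks. Thus $M^B$ is a nontrivial normal subgroup of $H_B$ for one block, and hence for all blocks. It follows that $M'$ is a subgroup of $S_O$ projecting onto every factor.

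By Scott's lemma, $M'$ is a product of diagonal subgroups. Since $G$ permutes them transitively, they all involve the same number $d$ of blocks. Each acts faithfully on each of its blocks.

The element $g$ normalizes every diagonal subgroup and fails to centralize one of them. It must therefore move points in all $d$ blocks of that subgroup. Hence $d\le s$.

Automorphisms of $\operatorname{Alt}(m)$ come from $S_m$, so each diagonal subgroup matches the points of its $d$ blocks. Having the same stabilizer in $M'$ is thus a $G$-invariant equivalence relation on $O$, with parts of size $d$. If $d\ge2$, these parts would qualify for $\mathcal B_1$. So $d=1$, proving (7).

The group $G^O$ permutes the simple factors of $S_O$ transitively, and $S_O$ has trivial centralizer in $\operatorname{Sym}(O)$. Consequently, $S_O$ is the unique minimal normal subgroup of $G^O$.

**Step 3: a divisibility property.** Let $P$ be normal in $G$. We claim that
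$$\prod_{O\subseteq Y:\ P^O\ne1}|S_O|\quad\text{divides}\quad|P^Y|.\tag{8}$$

Take a maximal chain $1=P_0<\dots<P_l=P^Y$ of normal subgroups of $G^Y$. For each orbit in the product, let $k$ be the first index with $P_k^O\ne1$. By maximality, the kernel of $P_k$ on $O$ is $P_{k-1}$, and $P_k^O$ is minimal normal in $G^O$. Hence $P_k/P_{k-1}\cong S_O$, compatibly with conjugation by $G$.

This conjugation action determines the $G$-set $O$. Indeed, the points of $O$ correspond to the proper subgroups of least index in the simple direct factors of $S_O$. Our orbits are pairwise nonisomorphic, so they give distinct indices $k$. This proves (8).

**Step 4: counting.** Let $\Sigma$ consist of the blocks from Step 2 together with all classes outside $Y$. Then
$$|\Sigma|\le|Y|/8+\xi+r+1.$$
Let $N$ be the kernel of the action of $G$ on $\Sigma$. Let $N_1$ be the subgroup of $N$ fixing every point outside $Y$. Both are normal in $G$.

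Suppose $N_1\ne1$. Then $N_1^O\supseteq S_O$ for some $O\subseteq Y$, so $P=N_1'$ is nontrivial. This group fixes every point outside $Y$ and is contained in $\prod_{O:P^O\ne1}S_O$. By (8), it equals this product. Thus $G$ contains a 3-cycle supported in $Y$, contradicting $Y\subseteq X$.

So $N_1=1$, and $N$ acts faithfully outside $Y$. It preserves every class there and contains $A=\prod_C\operatorname{Alt}(C)$. Hence $|N/A|$ is a power of two. Also, $G^Y$ is a quotient of $G/A$, and $|G/N|$ divides $|\Sigma|!$.

Let $v_3$ denote the exponent of three in an integer. We have $v_3(n!)\le n/2$ for all $n$, and $v_3(m!/2)\ge\lfloor m/3\rfloor\ge m/4$ for $m\ge8$. Applying (8) with $P=G$ gives
$$\frac{|Y|}4\le v_3(|G^Y|)\le v_3(|\Sigma|!)\le\frac{|Y|}{16}+\frac{\xi+r+1}2.$$
Thus $|Y|\le3(\xi+r+1)$. □

### A.5 Proof of Theorem 3

Section A.2 gives the first two terms. It remains to show $\mathcal R^*\gtrsim\min\{T,\Psi\}$ for $\lambda<1$. Let $q=(LT)^{1/3}$ and $s=\max\{8,\log_2K\}$.

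If $q<s$, then $\Psi\le Kq^2\le64K\log_2^2K\le64\sqrt{KT}$, and (5) suffices.

If $q\ge s$, then $W(k)=kq^2$ for $1\le k\le s$, and $W(k)\ge q^2$ for every $k\ge1$. Proposition 2 gives
$$\Psi=\sum_{|C|\ge3}W(|C|)+|X|q^2\le5\sum_{|C|\ge3}W(|C|)+4W(K)+4\sum_{B\in\mathcal B_1}W(|B|)+4\sum_{B\in\mathcal B_2}|B|q^2 .$$
One of the four terms on the right is at least $\Psi/4$. For the first three, apply Proposition 1(a) to the nonsingleton classes, to the single block of all arms, and to $\mathcal B_1$, respectively. For the fourth, apply Proposition 1(b) to $\mathcal B_2$. □
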